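# Stabilizing Cooperation Against Player Withdrawals: The Limits of Multiplicative Cost Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Qi, and Xu (2024) stabilize an unbalanced cooperative game by adjusting its existing cost coefficients, with the weighted matching (WM) game and the uncapacitated facility location (UFL) game as their applications. Their guarantee concerns one fixed set of $n$ players. We ask for a single adjustment that keeps the core nonempty when players withdraw. Each coefficient may be multiplied by its own factor in $[1,\gamma]$, and we bound the $\gamma$ needed in the worst case. For UFL games with general (nonmetric) service costs, $\gamma=n$ suffices if nobody withdraws, but allowing one withdrawal can force $\gamma=2^{\Omega(\sqrt n)}$. This is tight up to the constant in the exponent, because $\gamma=2^{O(\sqrt n)}$ suffices to make every subgame balanced. For WM games, a constant suffices for one withdrawal, whereas the factor for two withdrawals is between $\Omega(n/\log^3 n)$ and $O(n)$. A construction based on the paperfolding sequence handles any number of withdrawals from a WM game with $\gamma=O(n^{1.441})$.

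**Keywords:** cooperative game • cost adjustment • total balancedness • weighted matching game • uncapacitated facility location game

## 1. Introduction

A group of players can sustain cooperation when its joint cost can be shared so that no coalition prefers to act alone. Such allocations form the *core*, and a game with a nonempty core is *balanced*. Many games defined by integer programs are unbalanced (Caprara and Letchford 2010).

Liu et al. (2024) propose to repair these games by *cost adjustment*. An authority changes the coefficients of the underlying integer program, and every coalition then faces the same new coefficients. They compute optimal adjustments for the WM and UFL games in polynomial time, and find that small changes suffice on random instances. They close by asking about adjustments confined to prescribed ranges.

Although the new coefficients do not refer to any coalition, they are computed for one particular population. If a customer goes out of business, the remaining players can revise their plan and their cost shares. The posted prices, however, may no longer admit a stable allocation. We study how wide the prescribed ranges must be for one adjustment to remain effective after such withdrawals.

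Section 1.1 gives an example. Sections 1.2 and 1.3 discuss earlier work, and Section 1.4 summarizes the results.

### 1.1. Motivation Example

Consider four facilities A, B, C, and D, each with opening cost one. There are six players, one for each pair of facilities. A player is served for free by either facility in its pair and cannot use the others.

The grand coalition must open three facilities. The three players of any one facility will pay at most one in total, so at most two can be collected, and the core is empty. Raising the cost of D to three repairs the game: the three players of D pay one each, and the others pay nothing.

Now let the players of D withdraw. The other three need two facilities, but any two of them can be served at cost one. At most $1.5$ can be collected, so the core is empty again. The opening costs $(1,1,2,4)$, by contrast, survive every withdrawal.

With $m$ facilities, a factor of $m-1$ repairs the grand coalition, while surviving all withdrawals requires $2^{m-2}$ (Theorem 6). Theorem 4 shows that a larger game forces exponential growth even when only one player may leave.

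### 1.2. Cost Adjustment and Total Balancedness

A game is *totally balanced* if all its subgames are balanced. Bipartite matching games have this property (Shapley and Shubik 1971), and Deng et al. (2000) study which packing and covering games have it. We measure how far an arbitrary game is from having it.

Work on graph stabilization repairs a single matching game by deleting edges or vertices (Bock et al. 2015, Koh and Sanità 2017) or by raising weights (Chandrasekaran et al. 2016). There the authority chooses what to change or delete. Here the deleted players are chosen adversarially, after the weights are fixed.

Our measure of adjustment is the multiplicative perturbation of Bilu and Linial (2012). It also underlies certified algorithms, which return a solution that is optimal for one perturbed instance (Angelidakis et al. 2019, Makarychev and Makarychev 2020). We need one perturbation to serve many instances at once. We know of no earlier bounds for this requirement.

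### 1.3. Cost Adjustment vs. Subsidization

Worst-case subsidy guarantees are unaffected by withdrawals, because a subgame is another game of the same class. Stability can be obtained by relaxing budget balance by a factor of $3/2$ in WM games (Vazirani 2021) and $O(\log n)$ in UFL games (Chvátal 1979, Goemans and Skutella 2004). We show that the guarantees for cost adjustment deteriorate sharply.

Immorlica et al. (2008) and Xiao and Fang (2021) prove limitations of a different kind for changing populations. They keep the coefficients fixed and require each player's share to vary monotonically with the population. We place no condition across populations, and we require exact budget balance.

### 1.4. Contributions, Results, and Organization

Table 1 summarizes the bounds. Its first row is elementary and serves as a baseline.

**Table 1.** Worst-Case Adjustment Factor for $n$ Players

| Withdrawals allowed | WM game | UFL game (general service costs) |
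|---|---|---|
| None | $2$ | at most $n$ |
| One | at most $16$ | $2^{\Theta(\sqrt n)}$ |
| Two | $\Omega(n/\log^3n)$ and $O(n)$ | $2^{\Theta(\sqrt n)}$ |
| Any number | $\Omega(n/\log^3n)$ and $O(n^{1.441})$ | $2^{\Theta(\sqrt n)}$ |

First, we identify where the factor jumps, namely at one withdrawal for UFL games and at two for WM games. The lower bounds are unconditional, and they hold even if the authority is free to change the cooperation scheme and the total cost.

Second, we give polynomial-time adjustments that match these bounds, up to the constant in the exponent for UFL games and up to logarithmic factors for WM games with two withdrawals. For covering games with unit opening costs, we find the exact worst-case factor for total balancedness.

Third, we show that a polynomial factor makes every WM game totally balanced. This separates the two games superpolynomially. We do not determine the right exponent for WM games with more than two withdrawals.

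Section 2 formulates the problem. Sections 3 and 4 treat the two games, and Section 5 concludes. Proofs not given in the text are in the appendix.

## 2. Formulation of Robust Cost Adjustment

### 2.1. Preliminaries: The WM Game and the UFL Game

Let $N=\{1,\dots,n\}$, and let $\pi(S)$ be the cost of coalition $S$. We write $\alpha(S)=\sum_{j\in S}\alpha_j$ and $\varphi=(1+\sqrt5)/2$. The subgame on a nonempty set $S$ is balanced if some $\alpha\in\mathbb R^S$ satisfies $\alpha(S)=\pi(S)$ and $\alpha(T)\le\pi(T)$ for all nonempty $T\subseteq S$.

A WM game is given by a graph $G=(N,E)$ with weights $w_e>0$, which are the negatives of its cost coefficients. The value $-\pi(S)$ is the maximum weight of a matching in $G[S]$. A *certificate* for $G[S]$ consists of a matching $P$ in $G[S]$ and a vector $y\in\mathbb R^S_+$ such that
$$y_u+y_v\ge w_{uv}\ \text{ for every edge } uv \text{ of } G[S],\qquad y(S)=w(P). \tag{1}$$
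In a certificate, $P$ has maximum weight, and $y$ vanishes outside the set $V(P)$ of matched vertices. The subgame is balanced if and only if a certificate exists (Deng et al. 1999). Every weighted bipartite graph has one (Egerváry 1931).

A UFL game has a facility set $M$, opening costs $f_i\ge0$, and service costs $r_{ij}\ge0$, with
$$\pi(S)=\min_{\emptyset\ne O\subseteq M}\Big\{\sum_{i\in O}f_i+\sum_{j\in S}\min_{i\in O}r_{ij}\Big\}.$$
The subgame on $S$ is balanced if there is an $\alpha$ such that $\alpha(S)$ is the cost of some solution for $S$ and
$$\sum_{j\in S}\max\{0,\alpha_j-r_{ij}\}\le f_i\qquad\text{for all } i\in M. \tag{2}$$
Indeed, summing (2) over the facilities opened by a coalition $T$ gives $\alpha(T)\le\pi(T)$; see also Goemans and Skutella (2004).

A *covering game* is a UFL game with every $r_{ij}\in\{0,\infty\}$. Facility $i$ *covers* player $j$ if $r_{ij}=0$, and every player is assumed to be covered by some facility.

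### 2.2. Formulation: Adjustments That Survive Withdrawals

**Definition 1.** A *$\gamma$-adjustment* multiplies each coefficient of a game by its own factor in $[1,\gamma]$. It is *$k$-robust* if, after the adjustment, the subgame on every nonempty $S$ with $|N\setminus S|\le k$ is balanced.

The *factor* of a game is the infimum of the $\gamma$ for which it has a $k$-robust $\gamma$-adjustment. Let $\Gamma^{\rm WM}_k(n)$ and $\Gamma^{\rm UFL}_k(n)$ be the suprema of this factor over the respective games with at most $n$ players. They are nondecreasing in $k$, and $k=\infty$ denotes total balancedness.

Scaling all coefficients preserves balancedness. The definition therefore covers every range $[a,b]$ of multipliers with $a>0$ and $b/a=\gamma$. Some positive lower limit is needed, since the zero cost vector is always totally balanced.

For a given $\gamma$, an infinite service cost can be replaced by any number above $\gamma\max_i f_i$ without changing any adjusted coalition cost. Lower bounds for covering games thus apply to UFL games with finite costs.

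**Remark 1.** Liu et al. (2024) also prescribe a cooperation scheme and a range for the total cost. Our lower bounds remain valid under these additional constraints.

Conversely, a bound $\gamma$ that holds for all WM games or all UFL games on $n$ players becomes at most $\gamma^2$ when an originally optimal scheme $x^0$ must stay optimal. For a UFL game with cost vector $c$, first multiply the coefficients unused by $x^0$ by $\gamma$, and then apply the robust adjustment to obtain $d$. Viewing solutions as sets of coefficients, every solution $x$ satisfies
$$d(x^0\setminus x)\le\gamma\,c(x^0\setminus x)\le\gamma\,c(x\setminus x^0)\le d(x\setminus x^0).$$
For a WM game, first multiply the weights used by $x^0$ instead. A final common rescaling restores the original total cost.

**Proposition 1.** *For $n\ge3$, we have $\Gamma_0^{\rm WM}(n)=2$ and $\Gamma_0^{\rm UFL}(n)\le n$.*

## 3. Robust Cost Adjustment for the WM Game

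We first prove the lower bound for two withdrawals. We then give adjustments for one, two, and arbitrarily many withdrawals.

### 3.1. Lower Bound for Two Withdrawals

Fix $m\ge4$, and put
$$L=\Big\lfloor\log_2\frac{m}{2\log_2^3m}\Big\rfloor,\qquad s=\lceil2L\ln m\rceil+1.$$
Assume for now that $L\ge1$. The random coloring argument of Erdős (1947) gives the following lemma.

**Lemma 1.** *The pairs of an $m$-element set can be colored with $0,\dots,L-1$ so that every subset of size $s$ contains a pair of every color.*

Our game has $m$ *ordinary* players, whose pairs are colored as in Lemma 1. It also has a hub $z$ and a private partner $a'$ for each ordinary player $a$. The edges and their weights are
$$w_{ab}=2^{j}\ \text{ if the pair } ab \text{ has color } j,\qquad w_{za}=2^L,\qquad w_{aa'}=2^{2L}.$$
The withdrawal of $a'$ and $b'$ leaves $z$, $a$, and $b$ to match among themselves.

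**Lemma 2.** *Let $d$ be the weights after a 2-robust $\gamma$-adjustment with $\gamma<2^L$. Then all distinct ordinary players $a,b$ satisfy $d_{ab}\le|d_{za}-d_{zb}|$ or $d_{ab}\ge d_{za}+d_{zb}$.*

Suppose that such a $d$ exists. Every $d_{za}$ lies in $[2^L,2^{2L})$. For $j=0,\dots,L-1$, cut $[2^{L+j},2^{L+j+1})$ into $2^L$ half-open cells of length $2^j$. If $d_{za}$ and $d_{zb}$ lie in one cell of length $2^j$ and $ab$ has color $j$, then
$$|d_{za}-d_{zb}|<2^j\le d_{ab}<2^{L+j}\le d_{za},$$
contrary to Lemma 2. By Lemma 1, each cell therefore contains $d_{za}$ for at most $s-1$ players $a$. Since $L\le\log_2m$ and $s-1<2\log_2^2m$, we obtain $m\le L2^L(s-1)<m$, a contradiction.

Hence every 2-robust $\gamma$-adjustment has $\gamma\ge2^L>m/(4\log_2^3m)$. If $L\le0$, this bound holds for every game, because $\gamma\ge1$. Taking $m=\lfloor(n-1)/2\rfloor\ge n/3$ gives Theorem 1.

**Theorem 1.** *For $n\ge9$, we have $\Gamma_2^{\rm WM}(n)\ge n/(12\log_2^3n)$.*

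The weights in this construction are integers no larger than $n^2$.

### 3.2. Adjustments for One and Two Withdrawals

We group the edges into layers of comparable weight and process the layers from heavy to light. Lemma 3 handles one layer. In it, $F$ is the set of players expected to be unmatched when the layer is reached, and $F'$ is the actual set.

**Lemma 3.** *Let $k\in\{1,2\}$. Put $(\rho,R)=(1,4)$ if $k=1$, and $(\rho,R)=(4n,32n)$ if $k=2$. For every graph $H$ on $N$ and every $F\subseteq N$, there are edge weights $b_e\in[\rho,R]$ and a set $X\subseteq N$ with the following property. For every $F'\subseteq N$ with $|F'\triangle F|\le k$, the graph $H[F']$ with weights $b$ has a certificate $(P,y)$ such that*

*(i) $y_v\ge1$ for all $v\in V(P)$, and*

*(ii) $|(F'\setminus V(P))\triangle X|\le k$.*

By (i), a matched player earns enough to ignore all lighter layers. By (ii), the discrepancy does not grow from one layer to the next. This leads to Theorem 2.

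**Theorem 2.** *We have $\Gamma_1^{\rm WM}(n)\le16$ and $\Gamma_2^{\rm WM}(n)\le256n$.*

### 3.3. Adjustment for Arbitrarily Many Withdrawals

For total balancedness, we must control all odd cycles at once. Under weights $d$, call an odd cycle *obstructing* if its vertices can be given strictly positive values $y_v$ with $y_u+y_v=d_{uv}$ on each of its edges. The next lemma uses a standard rounding step; see Koh and Sanità (2017, theorem 5).

**Lemma 4.** *A WM game with no obstructing cycle is totally balanced.*

Suppose that $G$ is properly colored with $q\ge2$ colors, and let $\ell=\lceil\log_\varphi q\rceil$. The binary strings of length $\ell$ with no two consecutive ones are counted by a Fibonacci number, which is at least $\varphi^\ell\ge q$. Where two such strings first differ, any preceding bit is zero in both. This property is also used in zero-error coding for channels with memory (Ahlswede et al. 1998).

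**Algorithm 1** (Making a WM Game Totally Balanced)

**Step 1.** Scale the weights so that every $w_e\ge1$. Give each color its own string of length $\ell$ with no two consecutive ones.

**Step 2.** For each vertex $v$, put a zero in front of its color's string and repeat the result periodically. Call the resulting bits $\beta^v_0,\beta^v_1,\dots$, and let $\theta_v(s)=\sum_{i<s}\beta_i^v2^i$.

**Step 3.** For each edge $uv$, find the least $s$ such that
$$2^s\ge3w_{uv},\qquad \beta^u_s\ne\beta^v_s,\qquad \beta^u_{s-1}=\beta^v_{s-1}=0.$$
Set $d_{uv}=2^s-\theta_u(s)-\theta_v(s)$.

To analyze the algorithm, write a positive integer as $x=2^ix'$ with $x'$ odd. Put $\sigma(x)=1$ if $x'\equiv1\pmod4$, and $\sigma(x)=-1$ otherwise. This is the regular paperfolding sequence (Davis and Knuth 1970). Let $\theta_v=\theta_v(K)$, where $K$ exceeds every position $s$ chosen in Step 3.

**Lemma 5.** *Algorithm 1 is well defined, and the following hold for each edge $uv$.*

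*(i) The weight $d_{uv}$ is an even integer with $w_{uv}\le d_{uv}\le6\cdot2^\ell w_{uv}$.*

*(ii) If positive integers $y_u,y_v$ sum to $d_{uv}$, then $\sigma(\theta_u+y_u)=-\sigma(\theta_v+y_v)$.*

On an obstructing cycle, each $2y_v$ equals an alternating sum of the cycle's weights, so $y_v$ is an integer by (i). By (ii), the signs $\sigma(\theta_v+y_v)$ then alternate around an odd cycle, which is impossible. Lemma 4 now yields Theorem 3.

**Theorem 3.** *Every WM game on a $q$-colorable graph has a totally balanced $\gamma$-adjustment with $\gamma=12q^{\log_\varphi2}$. In particular, $\Gamma^{\rm WM}_\infty(n)\le12n^{1.441}$.*

Once the initial scale is fixed, each new weight depends only on the old weight and the colors of its two ends. The same adjustment therefore also survives the loss of arbitrary edges.

## 4. Robust Cost Adjustment for the UFL Game

### 4.1. Lower Bound for One Withdrawal

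Let $m$ be a positive multiple of three, and let $T=\binom{m-1}{2}$. By Baranyai (1975), the three-element subsets of $\{1,\dots,m\}$ can be divided into classes $\mathcal C_1,\dots,\mathcal C_T$, each of which partitions $\{1,\dots,m\}$. Put $B=4^m$, and construct a covering game as follows.

- There are $m$ *basic* facilities of cost one. For each pair of them, there is a *pair player* covered by both.
- For each $t\le T$, there are two further players $a_t$ and $b_t$, and a facility $X_t$ of cost $B^2$ that covers exactly these two.
- For each $t\le T$, a facility $Y_t$ of cost $B$ covers $b_t$ and every pair player whose pair lies in no triple of $\mathcal C_t$.

When $a_t$ withdraws, $X_t$ closes and $Y_t$ opens. The basic facilities are then needed only for the disjoint triangles of $\mathcal C_t$. A single withdrawal thus tests $m/3$ triples of basic facilities, and every triple is tested by some withdrawal.

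**Lemma 6.** *After a 1-robust $\gamma$-adjustment with $\gamma\le2^m$, the most expensive of any three basic facilities costs at least as much as the other two together.*

For such an adjustment, sort the new basic costs as $1\le g_1\le\dots\le g_m\le\gamma$. Lemma 6 gives $g_{i+2}\ge g_{i+1}+g_i$, so $\gamma\ge\varphi^{m-2}$. This inequality is also true when $\gamma>2^m$.

The game has $\binom m2+2T\le\frac32(m-1)^2$ players. Choosing the largest multiple $m$ of three with $m-1\le\sqrt{2n/3}$ gives Theorem 4.

**Theorem 4.** *For $n\ge6$, we have $\Gamma_1^{\rm UFL}(n)\ge\varphi^{\sqrt{2n/3}-4}$.*

**Remark 2.** The bound does not rely on coefficients being exactly zero. Fix $\gamma<\varphi^{m-2}$, make the infinite costs finite as in Section 2.2, and replace the zeros by $\varepsilon>0$. If 1-robust $\gamma$-adjustments existed for arbitrarily small $\varepsilon$, their multipliers would have a limit point. Balancedness is a closed condition, so this limit would be 1-robust for $\varepsilon=0$, a contradiction.

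### 4.2. Adjustment for Arbitrarily Many Withdrawals

Suppose that the facilities are ordered and have sets $A_i\subseteq N$ whose union is $N$. The *home* $h(j)$ of player $j$ is the first facility whose set contains $j$. Let
$$I(i)=\{h(j):j\in A_i\}\setminus\{i\}.$$

**Lemma 7.** *A UFL game with opening costs $g_i$ and service costs $\bar r_{ij}$ is totally balanced if there are numbers $\tau_j$ such that*
$$\bar r_{ij}\le\tau_j\ \text{ for } j\in A_i,\qquad \bar r_{ij}\ge\tau_j+g_{h(j)}\ \text{ for } j\notin A_i, \tag{3}$$
$$g_i\ge\sum_{j\in A_i}(\tau_j-\bar r_{ij})+\sum_{h\in I(i)}g_h\qquad\text{for all } i\in M. \tag{4}$$

Condition (4) makes costs accumulate along the order. To limit their growth, we apply the greedy rule of Chvátal (1979) to the accumulated costs.

**Algorithm 2** (Making a UFL Game Totally Balanced)

**Step 1.** Set $\tau_j=\min_i(f_i+r_{ij})$, $A_i=\{j:r_{ij}\le\tau_j\}$, $g_i=nf_i$, and $U=N$.

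**Step 2.** Among the facilities with $A_i\cap U\neq\emptyset$, choose one that minimizes $g_i/|A_i\cap U|$, and append it to the order. Add $g_i$ to $g_o$ for each $o\ne i$ with $A_o\cap A_i\cap U\ne\emptyset$. Remove $A_i$ from $U$. Repeat this step until $U$ is empty.

**Step 3.** Append the remaining facilities to the order. Return the opening costs $g_i$, together with $\bar r_{ij}=r_{ij}$ for $j\in A_i$ and $\bar r_{ij}=\max\{r_{ij},\tau_j+g_{h(j)}\}$ otherwise.

**Lemma 8.** *The output of Algorithm 2 satisfies $g_i=nf_i+\sum_{h\in I(i)}g_h\le ne^{\sqrt{2n}}f_i$ for every $i$.*

Condition (3) holds by construction. Condition (4) follows from Lemma 8, because $\tau_j-r_{ij}\le f_i$.

It remains to bound the service costs. If facility $i^*$ attains $\tau_j$, then $j\in A_{i^*}$, so $g_{h(j)}\le g_{i^*}\le ne^{\sqrt{2n}}\tau_j$. A service cost is changed only if it exceeds $\tau_j$, so it grows by a factor of at most $1+ne^{\sqrt{2n}}$. Together with Theorem 4, this gives Theorem 5.

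**Theorem 5.** *We have $\Gamma^{\rm UFL}_\infty(n)\le1+ne^{\sqrt{2n}}$. Consequently, $\Gamma_k^{\rm UFL}(n)=2^{\Theta(\sqrt n)}$, uniformly over $1\le k\le\infty$.*

### 4.3. Two Special Cases

The example of Section 1.1 is exactly the worst case among covering games with unit opening costs.

**Theorem 6.** *Let $m$ be the largest integer with $\binom m2\le n$. Every covering game with unit opening costs and at most $n$ players has a totally balanced $2^{m-2}$-adjustment. For some such game, no smaller factor suffices.*

Superpolynomial factors are needed only when the service costs are nonmetric.

**Proposition 2.** *If the service costs of a UFL game are distances in a metric on $M\cup N$, then the game has a totally balanced $3n$-adjustment.*

## 5. Conclusion

When each coefficient must stay within a prescribed multiplicative range, the worst-case guarantee of cost adjustment depends strongly on knowing who will participate. One possible withdrawal raises the factor for general UFL games from at most $n$ to $2^{\Theta(\sqrt n)}$. Two possible withdrawals raise the factor for WM games from a constant to nearly linear, although it remains polynomial for any number of withdrawals.

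Three questions remain open. First, the exponent of $\Gamma_\infty^{\rm WM}(n)$ lies between $1$ and $\log_\varphi2$. Second, Theorems 5 and 6 place the base of the exponential $\Gamma^{\rm UFL}_\infty(n)$, as a function of $\sqrt{2n}$, between $2$ and $e$. Third, we do not know whether a constant factor makes every metric UFL game totally balanced.

## Appendix. Proofs

### Proof of Proposition 1

For a WM game, build a greedy matching $P$ in order of nonincreasing weight, and double its weights. Give both ends of each $e\in P$ the value $w_e$, and all other vertices zero. Every other edge meets an edge of $P$ that was at least as heavy, so this is a certificate. Conversely, adding the three inequalities (1) on a triangle shows that its heaviest edge must weigh at least as much as the other two together. The unit triangle therefore needs $\gamma\ge2$.

For a UFL game, take an optimal solution in which every open facility serves someone. If $j$ is served by $i$, let $t_j$ be the minimum of $r_{i'j}$ over open $i'\ne i$ and of $f_o+r_{oj}$ over closed $o$. An empty minimum is $\infty$.

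Let $N_i$ be the set of players served by $i$. Optimality gives $r_{ij}\le t_j$ for $j\in N_i$, and $f_i+\sum_{j\in N_i}r_{ij}\le\sum_{j\in N_i}t_j$. We can thus choose $\alpha_j\in[r_{ij},t_j]$ with $\alpha(N_i)=f_i+\sum_{j\in N_i}r_{ij}$. Then (2) holds at every open facility. At a closed facility $o$, each term is at most $f_o$, so multiplying $f_o$ by $n$ suffices. ∎

### Proof of Lemma 1

Color the pairs independently and uniformly. A given $s$-set misses a given color with probability at most $\exp(-s(s-1)/(2L))\le m^{-s}$. The probability of any failure is at most $L\binom ms m^{-s}\le L/s!<1$, since $s>L$. ∎

### Proof of Lemma 2

Let $S=N\setminus\{a',b'\}$. Under $d$, every partner edge weighs at least $2^{2L}$, and every other edge weighs less. A maximum-weight matching of $G[S]$ therefore contains $uu'$ for every ordinary $u\notin\{a,b\}$. Its only other edge is a heaviest edge of the triangle $zab$, say of weight $D$.

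In a certificate, $y_u+y_{u'}\ge d_{uu'}$ for all those $u$, so $y_z+y_a+y_b\le D$. Adding the three inequalities (1) on the triangle gives $d_{za}+d_{zb}+d_{ab}\le2D$. If $D=d_{ab}$, this is the second alternative of the lemma. Otherwise it is the first. ∎

### Proof of Lemma 3

Let $Q$ be a maximal matching of $H[F]$, and let $X=F\setminus V(Q)$. Then $X$ is independent in $H$.

Given $F'$, let $Q'$ consist of the edges of $Q$ inside $F'$, and put $A=F'\setminus(V(Q')\cup X)$. Each vertex of $A$ lies in $F'\setminus F$ or is the $Q$-partner of a vertex in $V(Q)\setminus F'$. Hence
$$|A|+|X\setminus F'|\le k. \tag{5}$$

We give the edges of $Q$ weight $R$, and all other edges weight at most $R/2$. We include $Q'$ in $P$ and put $y=R/2$ on $V(Q')$. This satisfies (1) on every edge of $H[F']$ that meets $V(Q')$.

It remains to find a certificate satisfying (i) for $H'=H[A\cup(X\cap F')]$. Property (ii) then follows from (5). Indeed, the discrepancy consists of $X\setminus F'$, the unmatched vertices of $A$, and the vertices of $X$ matched to $A$.

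*Case $k=1$.* Each vertex outside $X$ with a neighbor in $X$ selects one edge into $X$, which receives weight two. All other edges outside $Q$ receive weight one.

If $H'$ has no edge, there is nothing to do. Otherwise, (5) gives $A=\{a\}$ and $X\subseteq F'$. Match $a$ along its selected edge, and give both ends the value one. All other edges of $H'$ meet $a$ and have weight one, so (1) holds.

*Case $k=2$.* Put $p_v=2(n+v)$ for $v\in N=\{1,\dots,n\}$. An edge $uv$ meeting $X$ receives weight $p_u+p_v\in(4n,8n)$. All other edges outside $Q$ receive weight $16n$.

If $A$ consists of two adjacent vertices, match them and give each the value $8n$. This is a certificate for $H'$.

Otherwise $H'$ is bipartite, and each of its edges has weight $p_u+p_v$. Let $P_1$ be a maximum-weight matching of $H'$. Lower $p_v$ by one for each $v\in V(P_1)$, and let $b'$ be the resulting edge weights.

We claim that $P_1$ also has maximum weight under $b'$. Consider a component of its symmetric difference with any other matching. Switching along a cycle leaves both weights unchanged. Switching along a path with ends $u\ne v$ changes the $b$-weight by $\pm p_u\pm p_v$. This is a nonzero even integer, so by optimality it is at most $-2$. The change in $b'$-weight differs from it by at most two, and is therefore nonpositive. The claim follows.

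Since $H'$ is bipartite, it has a certificate $(P_1,y')$ under $b'$. Adding one to $y'$ on $V(P_1)$ gives a certificate under $b$ that satisfies (i). ∎

### Proof of Theorem 2

Place edge $e$ in layer $t\in\mathbb Z$ if $R^{t-1}<w_e\le R^t$. Let $H_1,H_2,\dots$ be the nonempty layers, with indices $t_1>t_2>\cdots$. Set $F_1=N$. Apply Lemma 3 to $(H_i,F_i)$ in turn, and let $F_{i+1}$ be the resulting set $X$.

For $e\in H_i$, put $d_e=R^{t_i}b_e$. Then $\rho\le d_e/w_e\le R^2$, so $d/\rho$ is an $(R^2/\rho)$-adjustment. This factor is $16$ for $k=1$ and $256n$ for $k=2$.

Given $S$ with $|N\setminus S|\le k$, set $F_1'=S$. Inductively, Lemma 3 gives a certificate $(P_i,y^i)$ for $H_i[F_i']$, and $F'_{i+1}=F_i'\setminus V(P_i)$ satisfies $|F_{i+1}'\triangle F_{i+1}|\le k$. The union $P$ of the $P_i$ is a matching. Put $y_v=R^{t_i}y^i_v$ on $V(P_i)$ and $y_v=0$ on unmatched vertices, so that $y(S)=d(P)$.

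Consider an edge $e$ of $H_i$ inside $S$. If both its ends lie in $F_i'$, then $y^i$ supplies its inequality in (1). Otherwise one end $v$ was matched in a heavier layer, and $y_v\ge R^{t_i+1}\ge d_e$. Thus $(P,y)$ is a certificate. ∎

### Proof of Lemma 4

Fix $S$. The linear program $\max\{d^{\mathsf T}x: x\ge0,\ \sum_{e\ni v}x_e\le1 \text{ for all } v\}$ on $G[S]$ has an optimal solution supported on vertex-disjoint single edges of value one and odd cycles of value $1/2$ (Balinski 1970).

Let $y$ be an optimal dual solution. By complementary slackness, $y_u+y_v=d_{uv}$ on the support. No cycle is obstructing, so each odd cycle $C$ in the support has a vertex with $y_v=0$. Replace $C$ by the matching in $C$ that covers all its other vertices. Its weight is $y(V(C))=d(C)/2$, so the objective value is unchanged. The result is a matching of weight $y(S)$, which gives a certificate. ∎

### Proof of Lemma 5

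(i) The ends of an edge have different colors. The first position where their sequences differ satisfies both bit conditions of Step 3, and so do its translates by multiples of $\ell+1$. Thus $s$ exists, and $s\le\lceil\log_2(3w_{uv})\rceil+\ell$. This gives $d_{uv}\le2^s\le6\cdot2^\ell w_{uv}$.

Neither sequence has two consecutive ones, and both vanish at position $s-1$. Hence $\theta_u(s)$ and $\theta_v(s)$ are each at most $2^{s-2}+2^{s-4}+\cdots\le2^s/3$. It follows that $d_{uv}\ge2^s/3\ge w_{uv}$. Finally, $d_{uv}$ is even because $s\ge1$ and $\beta_0^u=\beta_0^v=0$.

(ii) Put $U=\theta_u+y_u$ and $V=\theta_v+y_v$. Exactly one of the two bits at position $s$ is one, so
$$U+V\equiv\theta_u(s)+\theta_v(s)+2^s+d_{uv}\equiv0\pmod{2^{s+1}}.$$
Also $U\equiv\theta_u(s)+y_u\pmod{2^s}$, and $0<\theta_u(s)+y_u<\theta_u(s)+d_{uv}\le2^s$. Hence $U=2^iU'$ with $U'$ odd and $i\le s-1$.

Since $i+2\le s+1$, we have $V\equiv-U\pmod{2^{i+2}}$. Therefore $V=2^iV'$ with $V'\equiv-U'\pmod4$, and $\sigma(V)=-\sigma(U)$. ∎

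### Proof of Lemma 6

Write $g$ for the adjusted opening costs, fix $t$, and let $S=N\setminus\{a_t\}$. Consider an optimal solution for $S$.

It opens $X_s$ for every $s\ne t$, because nothing else covers $a_s$. The remaining players can be served at cost at most $\gamma(B+m)<B^2$, so $X_t$ is closed. Hence $Y_t$ is open, to serve $b_t$. The players still unserved can be served at cost at most $\gamma m<B$, so no other $Y_s$ is open.

These last players are the three pair players of each triple $\Delta\in\mathcal C_t$. Serving them requires two facilities of $\Delta$. Let $\mu_\Delta$ be the sum of the two smallest adjusted costs in $\Delta$. Then
$$\pi(S)=\sum_{s\ne t}g_{X_s}+g_{Y_t}+\sum_{\Delta\in\mathcal C_t}\mu_\Delta. \tag{6}$$

Let $\alpha$ be in the core of this subgame. The set $S$ is partitioned into the pairs $\{a_s,b_s\}$ for $s\neq t$, the players covered by $Y_t$, and the pair players of each $\Delta$. Each group pays at most its term in (6), so each pays exactly that term.

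Any two pair players of $\Delta$ share a facility of $\Delta$, and together they pay at most its cost. Adding these three inequalities gives $2\mu_\Delta\le\sum_{i\in\Delta}g_i$, which is the claim for $\Delta$. Every triple belongs to some $\mathcal C_t$. ∎

### Proof of Lemma 7

Fix $S$, and scan the facilities in reverse order. Open $i$ if some player of $S$ with home $i$ lies in no set $A_o$ of an already opened facility. Designate one such player as the *payer* of $i$.

At the end, every player of $S$ lies in the set of some open facility. The payer of $i$ lies in the set of no other open facility: later ones are excluded by its selection, and earlier ones by the definition of its home.

Serve each $j$ from the open facility $i$ with $j\in A_i$ that minimizes $\bar r_{ij}$. Let $\alpha_j$ be this service cost, plus $g_{h(j)}$ if $j$ is a payer. Then $\alpha(S)$ is the cost of the solution.

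We verify (2). Since $\alpha_j\le\tau_j+g_{h(j)}$, condition (3) shows that players outside $A_i$ contribute nothing at $i$.

- If $i$ is open, its payer contributes $g_i$. No other payer lies in $A_i$, and the nonpayers in $A_i$ contribute zero by the choice of their facilities.
- If $i$ is closed, the payers in $A_i$ have distinct homes, all in $I(i)$. The total contribution is therefore at most the right side of (4). ∎

### Proof of Lemma 8

Once a facility is chosen, its set is disjoint from $U$, so its cost never changes again. Facility $o$ receives the addition $g_h$ exactly when $h\in I(o)$. This proves the equality.

For the inequality, fix $o$ and consider an addition of $g_h$ to $g_o$. Let $u=|A_o\cap U|$ and $v=|A_h\cap U|$ just before it. The greedy rule gives $g_h\le(v/u)g_o$, so $g_o$ grows by a factor of at most $1+v/u$. Over all additions to $g_o$, the values $u$ are distinct positive integers, and the values $v$ sum to at most $n$.

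Put $K=\sqrt{2n}$. Define $\psi(x)=x-1-\ln x$ on $(0,1]$ and $\psi(x)=0$ for $x>1$. Then
$$\ln(1+v/u)\le v/K+\psi(u/K).$$
For $u\ge K$, this follows from $\ln(1+x)\le x$. For $u<K$, it is the inequality $\ln x\le x-1$ at $x=(u+v)/K$.

The function $\psi$ is nonnegative and nonincreasing, and $\int_0^1\psi(x)\,dx=1/2$. Hence the logarithm of the total growth factor is at most
$$\frac nK+\sum_{u\ge1}\psi(u/K)\le\frac nK+\frac K2=\sqrt{2n}.\qquad∎$$

### Proof of Theorem 6

*Lower bound.* Take $m$ facilities and one player for each pair, as in Section 1.1. Sort the adjusted costs as $1\le g_1\le\dots\le g_m$. For $3\le t\le m$, consider the players whose pairs lie among the first $t$ facilities. Their cost is $g_1+\dots+g_{t-1}$.

Each of these players is covered by two of the $t$ facilities, so a core allocation totals at most $(g_1+\dots+g_t)/2$. Thus $g_t\ge g_1+\dots+g_{t-1}$, and induction gives $g_m\ge2^{m-2}$.

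*Upper bound.* Let $A_i$ be the set of players covered by $i$. Order the facilities by repeatedly choosing one that covers the most uncovered players. Let $u_i\ge0$ be the number that $i$ newly covers. Along this order, set
$$g_i=\max\Big\{1,\sum_{h\in I(i)}g_h\Big\}.$$
Lemma 7 with all $\tau_j=0$ shows that the adjusted game is totally balanced.

To bound $g$, call a set $J$ of facilities *$u$-feasible* if there is an injection $s:J\to\{u+1,u+2,\dots\}$ with $s(h)\le u_h$ for all $h\in J$. Let $W(u)$ be the largest total $g$-cost of such a set, and let $Z(u)$ be the largest size. Both are nonincreasing in $u$, take integer values, and vanish at $u=n$.

The set $I(i)$ is $u_i$-feasible. To see this, let $s(h)$ be the number of uncovered players in $A_i$ just before $h$ is chosen. These numbers are distinct and exceed $u_i$, and $s(h)\le u_h$ by the greedy rule. Hence $g_i\le\max\{1,W(u_i)\}$.

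Let $u\ge1$. A $(u-1)$-feasible set consists of a $u$-feasible set and at most one further facility $h$, which has $u_h\ge u$. Therefore
$$W(u-1)\le W(u)+\max\{1,W(u)\}.$$
Moreover, suppose that $Z(u-1)=Z(u)$. Then a largest $u$-feasible set contains every $h$ with $u_h\ge u$, since a missing one could be added with $s(h)=u$. It thus contains every $(u-1)$-feasible set, and $W(u-1)=W(u)$.

Consequently, as $u$ falls from $n$ to $0$, the value $W$ increases at most $Z(0)$ times. The first increase takes it to one, and each later increase at most doubles it. So $W(0)\le2^{Z(0)-1}$. Finally, $1+2+\dots+Z(0)\le\sum_hu_h\le n$ gives $Z(0)\le m-1$. Hence every $g_i\le2^{m-2}$. ∎

### Proof of Proposition 2

Let $\delta$ be the metric. Scan the facilities in order of nondecreasing opening cost, and keep $i$ unless some kept $h$ has $\delta(h,i)\le2f_i$. Any two kept facilities then satisfy $\delta(h,i)>2\max\{f_h,f_i\}$.

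Let $h(j)$ minimize $f_h+r_{hj}$ over the kept facilities, and call the minimum $\mu_j$. For a discarded facility $o$, the triangle inequality gives $\mu_j\le3f_o+r_{oj}$. For a kept facility $i\ne h(j)$,
$$2f_i<r_{ij}+r_{h(j)j}\le2r_{ij}+f_i,$$
so $\mu_j\le f_i+r_{ij}\le3r_{ij}$.

Multiply the opening costs of discarded facilities by $3n$, and every $r_{ij}$ with $i\neq h(j)$ by three. In any subgame, serve each $j$ from $h(j)$. Charge it that service cost and an equal share of the opening cost of $h(j)$, so that $\alpha_j\le\mu_j$.

At a kept facility $i$, only its own players contribute to (2), and they contribute at most $f_i$ in total. At a discarded facility $o$, each player contributes at most $3f_o$. Thus (2) holds for the adjusted costs. ∎
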